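\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[body={16cm,24cm},top=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\begin{document}
\title{A fixed number of receivers locates any number of sources by TDOA: the sharp recovery condition and a stable algorithm in a generic medium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multiple source location by time differences of arrival (TDOA), each receiver reports a list of delays without saying which source produced which delay. The known guarantees that cover every configuration need more receivers as the number of sources grows. We prove that this growth disappears in a known generic medium, however close to homogeneous. In $\R^d$, $d\ge2$, an array of $2d+2$ receivers, six in the plane, determines every finite configuration of sources. Its measurement operator satisfies isometry bounds of all orders for the $0$-norm, the $1$-norm and the logarithmic penalty. The count is sharp: with $2d+1$ receivers, a generic medium has indistinguishable configurations in every open set. With $10d+1$ receivers, a polynomial-time algorithm locates every separated configuration, off the grid, under noise polynomially small in the separation. Finally, $2d+2$ receivers suffice in the homogeneous medium if they have arbitrarily small generic direction-dependent delays.
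\end{abstract}
\textbf{keywords:} sparse recovery, multiple source location, TDOA, data association

\section{Introduction}
Let $s_0,\dots,s_m\in\R^d$ be receivers, and let $T_j(x)$ be the travel time from $x$ to $s_j$. A source at $x$ produces the time differences
\begin{equation}\label{tdoa}
f_j(x)=T_j(x)-T_0(x),\qquad j=1,\dots,m.
\end{equation}
When a set $X$ of $K$ uncorrelated sources is active, correlating receiver $j$ with the reference $s_0$ gives the unordered list of the values $f_j(x)$, $x\in X$, which we count with multiplicity. We ask how many receivers are needed for these lists to determine every $X$.

\subsection{Sparse models for the multiple source location problem}
Jamali-Rad and Leus \cite{JL} turned the problem into sparse recovery on a grid. Wang, Zhou, Wang and Ren \cite{W} took the power sums of each list as measurements and minimized the logarithmic penalty
\[
h_{p,q}(t)=\log(1+|t|^q/p),\qquad p>0,\quad 0<q\le1.
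\]
Their simulations locate five sources with far fewer than the fifteen receivers that separate arrays would use. They also point out an obstacle to explaining this. The measurement matrix has no random structure, and its coherence grows as the grid is refined, so the restricted isometry property is not available.

\subsection{Known bounds on the number of receivers}
The following table lists the closest guarantees that hold for every configuration.
\begin{center}
\begin{tabular}{lll}
\hline
Data & Number of receivers or projections & Paper\\
\hline
TDOA, one source & $2d+2$ suffice for almost every array & \cite{BK}\\
Arrival times, two events & $9$ suffice for nondegenerate arrays & \cite{VM}\\
Distances, $K$ sources & $dK+1$ suffice in general position & \cite{JZ}\\
Linear projections, $K$ points & $O(d\log K\log\log K)$ generic ones suffice & \cite{MPS,LS}\\
Linear projections, $K$ points & more than $(d-1)\log_2K$ are necessary & \cite{MPS,Dym}\\
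\hline
\end{tabular}
\end{center}
Jin and Zhou \cite{JZ} obtain counts independent of $K$ by placing receivers adaptively or by excluding some configurations. We know of no such count for a fixed array and all configurations. By the last row, none exists once the functions $f_j$ are linearized.

\subsection{The main contribution of this paper}
We let the propagation speed vary by an arbitrarily small amount, and assume that it is known.

\romannumeral1. In a generic medium, $2d+2$ receivers determine every finite configuration. The measurement operator obeys two-sided bounds that depend on neither the sparsity nor the grid (Theorem \ref{main}). As a consequence, a nonnegative form of the model of \cite{W} is exact for all $p$ and $q$.

\romannumeral2. The same number suffices in the homogeneous medium when the receivers have generic direction-dependent delays (Theorem \ref{homog}).

\romannumeral3. With $2d+1$ receivers, uniqueness fails on an open dense set of smooth media (Theorem \ref{sharp}). So $2d+2$ is the exact generic threshold.

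\romannumeral4. With $10d+1$ receivers, all separated configurations are recovered stably in polynomial time (Theorem \ref{stable}).

The threshold comes from a count: two sets of $K$ points have $2dK$ coordinates, while equality of their lists imposes $mK$ conditions. Making such conditions independent by perturbation is the method of generic embedding theorems \cite{SYC}. The number $m=2d+1$ also governs Kolmogorov superpositions \cite{St}, where finite obstructions are called closed paths \cite{Is}. Here the functions cannot be chosen freely, because one medium determines all of them and a local change affects every ray that crosses it. We also borrow the passage from expansion to norm bounds from \cite{BGIKS}, decoding in rounds from expander codes \cite{SS}, and an identity for nilpotent groups from Mal'cev \cite{Ma}.

Section 2 proves the recovery condition, Section 3 proves its sharpness, and Section 4 gives the algorithm and the stable result.

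\subsection{Some symbols and standing assumptions}
Throughout, $d\ge2$ and $[n]=\{1,\dots,n\}$. The receivers lie in the closed unit ball $B$, and $B_*=B\setminus\{s_0,\dots,s_m\}$. For a finitely supported signed measure $\mu=\sum_k\mu_k\delta_{x_k}$ with distinct $x_k$, we write
\[
f_{j*}\mu=\sum_k\mu_k\delta_{f_j(x_k)},\qquad \|\mu\|_h=\sum_kh(\mu_k).
\]
A \emph{ghost} is such a measure $\mu\ne0$ with $f_{j*}\mu=0$ for all $j\in[m]$.

\medskip\noindent\textbf{The array.} We assume that:
\begin{itemize}
\item[(G1)] no three receivers are collinear;
\item[(G2)] no point other than a receiver lies on three lines that each join two receivers;
\item[(G3)] no $2d+1$ receivers lie on a cone $\{s:a\cdot(s-x)=b|s-x|\}$ with $|a|=1$.
\end{itemize}
Almost every array qualifies. For (G3), which only Section 4 needs, note that the cones have dimension at most $d-1$ and depend on $2d$ parameters.

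\medskip\noindent\textbf{The medium.} A medium is a function $\psi$ that is $2\pi$-periodic in each variable, and the speed is $e^{-\psi}$. Thus $T_j(x;\psi)$ is the infimum of $\int e^\psi\,dl$ over curves from $s_j$ to $x$. Put
\[
\M=\{\psi\in C^6:\|\psi\|_{C^6}<\varepsilon_0\},\qquad \M^\infty=\M\cap C^\infty,
\]
where $\varepsilon_0$ is any sufficiently small number, depending on the array. The next two facts are standard consequences of the geodesic equation and the inverse function theorem.
\begin{itemize}
\item[(F1)] Distinct points $x,y\in2B$ are joined by exactly one geodesic arc $[x,y]$ in $2B$. It realizes the travel time and has no conjugate points. A curve is a geodesic exactly when its Euclidean curvature vector is the normal component of $\nabla\psi$.
\item[(F2)] These arcs and the $T_j$ are $C^3$ functions of the endpoints and of $\psi\in\M$. The derivatives of $T_j$ are bounded when $x$ stays away from $s_j$, and $T_j$ is smooth there if $\psi$ is. If $u_j(x)$ is the unit tangent of $[s_j,x]$ at $x$, then
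\[
\nabla T_j=e^\psi u_j,\qquad D_\psi T_j(x)[v]=\int_{[s_j,x]}ve^\psi\,dl,\qquad u_j(x)=\frac{x-s_j}{|x-s_j|}+O(\varepsilon_0).
\]
Each $f_j$ is $3$-Lipschitz.
\end{itemize}
A \emph{ray} is a maximal geodesic arc in $2B$, and a \emph{baseline} is a ray through two receivers. Distinct rays meet at most once. General position gives two further facts.
\begin{itemize}
\item[(F3)] No ray contains three receivers. There is $\alpha>0$ with the following property. For each $x\in B_*$ one can discard at most two indices of $[m]$, chosen independently of $\psi$, so that the remaining lines $\R u_j(x)$, $0\le j\le m$, make pairwise angles at least $\alpha$. In particular, $x$ lies on at most two baselines.
\item[(F4)] At each $x\in B_*$, any $2d$ of the gradients $\nabla f_j(x)$ span $\R^d$.
\end{itemize}
To see these, take $\psi=0$ first. Near a point that is not a receiver, at most two pairs of the lines are almost parallel, by (G2). Near a receiver at most one pair is, by (G1). Discard a nonzero index from each such pair and use compactness. If (F4) did not hold uniformly, a limit would give a cone violating (G3). Both uniform statements survive a change of size $O(\varepsilon_0)$.

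\medskip\noindent\textbf{Genericity.} Let $(\mathbf e_k)_{k\in\mathbb Z^d}$ be the real Fourier basis. A random medium is a series
\begin{equation}\label{random}
\psi=\sum_k\lambda_k\xi_k\mathbf e_k,\qquad \lambda_k>0,\quad \sum_k\lambda_k(1+|k|)^6<\infty,
\end{equation}
with independent standard Gaussian $\xi_k$. ``Almost every medium'' means almost surely on the event $\psi\in\M$. This event has positive probability, which tends to one as the series is scaled down. A property holds for a \emph{generic} medium if it holds for almost every medium under each law (\ref{random}), and also outside a meagre subset of $\M^\infty$ in the $C^\infty$ topology.

\section{The recovery condition with $2d+2$ receivers}
We need two lemmas before the main theorem.

\begin{lemma}\label{null}
Let $G(t,\psi)\in\R^E$ be $C^1$ near a zero $(t^0,\psi^0)\in\R^N\times C^6$, and let $D_\psi G$ have rank greater than $N$ there. Then the zeros of $G$ in some neighbourhood project to a set of $\psi$ of probability zero under (\ref{random}). The same holds for a tuple of independent series.
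\end{lemma}
\begin{proof}
Trigonometric polynomials are dense in $C^6$. So some $N+1$ components of $G$ have an invertible Jacobian with respect to some $N+1$ Fourier coefficients. By the implicit function theorem, at nearby zeros these coefficients are a $C^1$ function of $t$ and of the rest of $\psi$. Once the rest is fixed, they lie in a $C^1$ image of a subset of $\R^N$, which is null in $\R^{N+1}$. They have a density and are independent of the rest.
\end{proof}

\begin{lemma}\label{collide}
In a generic medium, every finite set $A\subset B_*$ satisfies
\begin{equation}\label{expand}
\sum_{j=1}^m\bigl(|A|-|f_j(A)|\bigr)\le d|A|.
\end{equation}
\end{lemma}
\begin{proof}
Suppose that $A=\{x_1,\dots,x_n\}$ violates (\ref{expand}) in the medium $\psi$. Choose a spanning tree in each fibre of each $f_j|_A$. The edges give $E>dn$ equations $f_j(x_k)-f_j(x_l)=0$. Their left sides are linearly independent forms in the $(m+1)n$ numbers $T_j(x_k)$.

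Classify the violating tuples $(x_1,\dots,x_n,\psi)$ by $n$, by the trees and by the baselines through each point. There are countably many classes, and each is a separable metric space. So for the almost sure statement it suffices to work near one tuple within its class.

Let $b_k\le2$ be the number of baselines through $x_k$. We parametrize the points as follows.
\begin{itemize}
\item If $b_k=0$, use the $d$ coordinates of $x_k$.
\item If $b_k=1$, or if $b_k=2$ and $d\ge3$, use signed Euclidean arclength from a receiver along one of its baselines.
\item If $b_k=d=2$, the point is a transversal intersection of two baselines and needs no parameter.
\end{itemize}
The points become $C^1$ functions of $(t,\psi)$, where $t\in\R^N$ and $N\le dn-\sum b_k$. The equations become $G(t,\psi)=0$.

Consider the finite family consisting of the baselines and the rays through a receiver and a point of $A$. The receivers and the points of $A$ cut these rays into arcs. Let $I$ be an arc between consecutive marked points on a ray $\Gamma$, and choose an interior point of $I$ on no other ray of the family. In a small ball about this point choose a bump $v\in C^6$ with $\int_Ive^\psi\,dl=1$ whose gradient along $\Gamma$ is tangent to $\Gamma$. For example, near $\Gamma$ let $v$ be a function of the nearest point of $\Gamma$, which is a $C^7$ curve.

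By (F1), every ray of the family remains a ray for $\psi+\tau v$ with small $\tau$. So the points do not move when $t$ is fixed. The derivative of $T_j(x_k)$ in $\tau$ is $1$ if $I\subset[s_j,x_k]$, and $0$ otherwise. We can therefore assign arbitrary first-order changes to the travel times along the arcs.

On a ray with one receiver $s_j$, this lets us prescribe the changes of all $T_j(x_k)$ with $x_k$ on the ray. On a baseline we can do the same for one of its two receivers. The attainable changes of $(T_j(x_k))_{j,k}$ thus form a subspace of codimension at most $\sum b_k$. Hence
\[
\operatorname{rank}D_\psi G\ge E-\sum b_k>N,
\]
and Lemma \ref{null} gives the almost sure statement.

Finally, consider the media with a violation by $n$ points at distance at least $1/l$ from each other and from the receivers. They form a closed subset of $\M^\infty$. It is null for a law (\ref{random}) with rapidly decreasing $\lambda_k$, and such a law charges every nonempty open set. So the subset is nowhere dense, and the union over $n,l$ is meagre.
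\end{proof}

\begin{theorem}\label{main}
Let $m\ge2d+1$. In a generic medium,
\begin{equation}\label{rip}
(m-2d)\|\mu\|_h\le\sum_{j=1}^m\|f_{j*}\mu\|_h\le m\|\mu\|_h
\end{equation}
for every finitely supported signed measure $\mu$ on $B_*$ and every even subadditive function $h$ that vanishes at $0$ and is nondecreasing on $[0,\infty)$. This includes the $0$-norm, the $1$-norm and all $h_{p,q}$. In particular, there is no ghost, and $2d+2$ receivers determine every finite configuration of sources.
\end{theorem}
\begin{proof}
The upper bound is subadditivity. For the lower bound we argue as in \cite{BGIKS}. Order the atoms so that $|\mu_1|\ge|\mu_2|\ge\cdots$. If a fibre $F$ of $f_j$ has first index $k_0$, then
\[
h\Bigl(\sum_{k\in F}\mu_k\Bigr)\ge\sum_{k\in F}h(\mu_k)-2\sum_{k\in F\setminus\{k_0\}}h(\mu_k).
\]
Let $c_k$ count the $j$ for which $k$ is not first in its fibre. Applying (\ref{expand}) to the first $l$ atoms gives $c_1+\dots+c_l\le dl$. Summation by parts gives $\sum c_kh(\mu_k)\le d\|\mu\|_h$. Now add the displayed inequality over all fibres and all $j$.
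\end{proof}

The bound (\ref{expand}) passes to subfamilies of the $f_j$, so any $m-2d-1$ receivers other than the reference may fail. Missed and false detections are also tolerated. Suppose the data are $f_{j*}\mu+\epsilon_j$, and $\hat\mu$ fits them at least as well as $\mu$ in the sum of the $h$-costs. Then (\ref{rip}) gives
\[
\|\hat\mu-\mu\|_h\le\frac2{m-2d}\sum_j\|\epsilon_j\|_h.
\]

The next corollary concerns the noiseless model of \cite{W}, with nonnegativity imposed and powers taken up to $2K$.

\begin{corollary}
In the setting of Theorem \ref{main}, let $w_1,\dots,w_n\in B_*$ be any grid containing the sources $x_1,\dots,x_K$. Their indicator vector is the only $z\ge0$ with
\[
\sum_{i=1}^nz_if_j(w_i)^u=\sum_{k=1}^Kf_j(x_k)^u,\qquad j\in[m],\quad 0\le u\le2K.
\]
Hence $l_0$-, $l_1$- and $l_{h_{p,q}}$-minimization under these constraints are exact for all $K,n,p,q$.
\end{corollary}
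\begin{proof}
Put $\hat\mu=\sum z_i\delta_{w_i}$ and $\mu=\sum\delta_{x_k}$. The polynomial $\prod_k(t-f_j(x_k))^2$ has integral zero against $f_{j*}\hat\mu\ge0$, so this measure is supported on the $j$th list. Lagrange interpolation gives $f_{j*}\hat\mu=f_{j*}\mu$. Apply Theorem \ref{main} to $\hat\mu-\mu$.
\end{proof}

\subsection{The recovery condition in the homogeneous medium}
Now let the speed be $1$, and let each receiver other than the reference add a known delay that depends on the direction of arrival:
\begin{equation}\label{dir}
f_j(x)=|x-s_j|-|x-s_0|+\varphi_j\Bigl(\frac{x-s_j}{|x-s_j|}\Bigr).
\end{equation}
Sources in one direction receive the same perturbation, so the equations can no longer all be made independent. We compensate by counting directions in place of points.

\begin{theorem}\label{homog}
Let $m=2d+1$ and assume only (G1). Let $\varphi_1,\dots,\varphi_m$ be independent series (\ref{random}), of any amplitude. Almost surely, the functions (\ref{dir}) have no ghost in $\R^d\setminus\{s_0,\dots,s_m\}$.
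\end{theorem}
\begin{proof}
Let $A$ be the support of a ghost. For each $j\in[m]$, every point of $A$ has a partner in $A$ with the same value of $f_j$. Write $\Gamma_{ij}$ for the full line through $s_i$ and $s_j$, again called a baseline. A \emph{$j$-beam} is an open half-line from $s_j$ that meets $A$. It is \emph{free} if it lies in no baseline. Let $n_j$ be the number of free $j$-beams, and put $n_*=\sum_{j=1}^mn_j$.

The function $|x-s_j|-|x-s_0|$ is strictly increasing along any $j$-beam not contained in $\Gamma_{0j}$. So the partner of a point on such a beam lies on another beam. For each $j$, choose a spanning forest of the graph that the partners induce on the $j$-beams. The total number $E$ of edges is at least $n_*/2$. It is also at least $1$, since a point of $A$ lies on at most one $\Gamma_{0j}$. The values of $\varphi_j$ in distinct directions can be prescribed independently. Hence these $E$ equations have a derivative of rank $E$ with respect to $(\varphi_j)_j$.

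Let $Z$ be the set of tuples of distinct points with the same partitions into beams and the same baseline incidences as $A$. It is semialgebraic and does not depend on the $\varphi_j$. For distinct $i,j\in[m]$, call a point of $\Gamma_{ij}$ \emph{lonely} if it lies on no other baseline and is alone on its $k$-beam for all $k\in[m]\setminus\{i,j\}$. Let $p_{ij}$ count these points. We claim that
\begin{equation}\label{dimZ}
\dim Z\le(d-1)n_i+n_j+p_{ij}.
\end{equation}

Record the directions of the free $i$-beams, the distance from $s_i$ to one chosen point on each free $j$-beam, and the positions of the lonely points on $\Gamma_{ij}$. Up to finitely many choices, these data determine all $i$-beams, then all $j$-beams, and then all points off $\Gamma_{ij}$. A point on $\Gamma_{ij}$ that is not lonely lies on a second baseline, or shares a $k$-beam with a point off $\Gamma_{ij}$. So it is determined too, which proves (\ref{dimZ}).

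Each lonely point has $m-2$ free beams to itself, so $(m-2)\sum_{i<j}p_{ij}\le n_*$. Averaging (\ref{dimZ}) over ordered pairs and using $m\ge5$ gives
\[
\dim Z\le\frac{n_*}m\Bigl(d+\frac2{(m-1)(m-2)}\Bigr)\le\frac{d+1/6}{2d+1}\,n_*<\max(1,n_*/2)\le E.
\]
There are countably many combinatorial choices, and each $Z$ is a finite union of smooth manifolds. Apply Lemma \ref{null} in their charts.
\end{proof}

\section{The failure of $2d+1$ receivers}
We return to (\ref{tdoa}). The following lemma changes the travel times near one point and almost nowhere else. Section 4 uses it as well. For $c\in B_*$ put $u_i=u_i(c)$ and
\[
R_j(\xi)=\prod_{0\le i\le m,\ i\ne j}(u_i\cdot\xi).
\]
If the $u_j$, $j\in I$, are pairwise nonparallel, then the $R_j$, $j\in I$, are linearly independent. Indeed, cancel the common factors with $i\notin I$, and evaluate at a vector orthogonal to exactly one of the remaining $u_j$.

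\begin{lemma}\label{local}
For $\chi\in C_c^\infty(\R^d)$ let $\Psi=\prod_{i=0}^m(u_i\cdot\nabla)\chi$. Let $v(x)=\Psi((x-c)/\rho)$, extended periodically. As $\rho\to0$,
\[
D_\psi T_j(x)[v]=\rho\,e^{\psi(c)}\bigl(R_j(\nabla)\chi\bigr)\Bigl(\frac{x-c}\rho\Bigr)+O(\rho^2).
\]
The error is uniform in $x\in B_*$, in $\psi\in\M$, in $c$ within a compact subset of $B_*$, and in $\chi$ within a bounded subset of a finite-dimensional space.
\end{lemma}
\begin{proof}
Put $w(y)=\rho(R_j(\nabla)\chi)((y-c)/\rho)$. Then $v=u_j(c)\cdot\nabla w$ and $\nabla w=O(1)$. On the support of $w$,
\[
v(y)e^{\psi(y)}=e^{\psi(c)}u_j(y)\cdot\nabla w(y)+O(\rho).
\]
The arc $[s_j,x]$ has tangent $u_j(y)$ and has length $O(\rho)$ in this support. Integrate along it and use $w(s_j)=0$.
\end{proof}

For the rest of this section, $m=2d$ and $\psi\in\M^\infty$. Fix an interior point $c$ of $B_*$ on no baseline. Write $f=(f_1,\dots,f_{2d})$ and $\ell=Df(c)$. For $J\subset[2d]$ with $|J|=d$, a subscript $J$ selects the rows in $J$. Put $a_J(\tau)=\ell_J^{-1}\tau_J$.

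\begin{lemma}\label{base}
After an arbitrarily small smooth change of $\psi$, all $\ell_J$ are invertible, and for some $\nu\in\R^{2d}$ the vectors $a_J(\nu)$ are linearly independent over $\mathbb Q$.
\end{lemma}
\begin{proof}
The determinants $\det\ell_J$ are distinct irreducible polynomials in the entries of $\ell$. So one can make any single $a_J(\nu)$ unbounded while the others stay bounded. Thus no nontrivial relation over $\mathbb Q$ holds identically, and almost every pair $(\ell,\nu)$ has the required property.

The existence of a suitable $\nu$ depends only on the lines spanned by the rows of $\ell$. These lines are $\R(u_j-u_0)$, and $u_j\mapsto\R(u_j-u_0)$ is a local diffeomorphism by stereographic projection. So the suitable tuples $(u_0,\dots,u_m)$ are dense.

It remains to move these directions independently. Take geodesic polar coordinates $(T_j,\theta)$ about $s_j$. Let $v=\zeta(T_j)g(\theta)$, with $\int\zeta=1$, be supported near an interior point of $[s_j,c]$ and away from the other arcs $[s_i,c]$. Near $c$ we have $D_\psi T_j[v]=g(\theta)$, and $D_\psi T_i[v]=0$ for $i\ne j$. The gradient of $g(\theta)$ at $c$ can be any vector orthogonal to $u_j$. Hence $\psi\mapsto(u_0,\dots,u_m)$ is a submersion on a finite-dimensional family of smooth perturbations.
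\end{proof}

Assume the conclusion of Lemma \ref{base}, and subtract constants so that $f(c)=0$. For $t\in\R^{2d}$ near $0$, let $x_J(t)$ be the solution near $c$ of $f_J(x)=t_J$. Define a \emph{move} by
\[
\iota_J(t)=f(x_J(t))+f(x_{J^c}(t))-t.
\]
We say that it uses the points $x_J(t)$ and $x_{J^c}(t)$. For each $j$, the values of $f_j$ at these two points are $t_j$ and $\iota_J(t)_j$, in some order.

Choose three different splittings $\{J_i,J_i^c\}$, which is possible because $d\ge2$. Put
\[
P=\iota_{J_3}\circ\iota_{J_1},\qquad Q=\iota_{J_3}\circ\iota_{J_2}.
\]
A word $W$ in $P$ and $Q$, applied from left to right starting at $t$, performs an even number of moves. Give the two points used by the $i$th move the weight $(-1)^{i-1}$, and call the resulting measure $\mu_W(t)$. Telescoping gives
\begin{equation}\label{tele}
f_{j*}\mu_W(t)=\delta_{t_j}-\delta_{W(t)_j}.
\end{equation}
So if $W(t)=W'(t)$, then $\mu_W(t)-\mu_{W'}(t)$ is zero or a ghost.

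\begin{lemma}\label{words}
For every $N$ there are words $W,W'$, beginning with $P$ and $Q$ respectively, such that
\[
W(t)-W'(t)=O(|t|^{N+2}).
\]
If $f$ is replaced by the linear map $\ell$ and both words start at $\nu$, then the points $z_1=a_{J_1}(\nu)$ and $z_2=a_{J_1^c}(\nu)$ are distinct and are used only by the first move of $W$.
\end{lemma}
\begin{proof}
Each $D\iota_J(0)$ is the identity on $\operatorname{im}\ell$ and minus the identity on the quotient $\R^{2d}/\operatorname{im}\ell$. So $DP(0)$ and $DQ(0)$ are the identity on both. Choose linear coordinates of which $d$ vanish on $\operatorname{im}\ell$. Substituting $P$ or $Q$ into a monomial returns that monomial, plus monomials of the same degree with more of these $d$ coordinates, plus terms of higher degree. Thus $P$ and $Q$ act by simultaneously unitriangular matrices on Taylor polynomials of order $N+1$, and they generate a nilpotent group there.

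We use Mal'cev's words \cite{Ma}:
\[
W_0=P,\quad W_0'=Q,\qquad W_{k+1}=W_kW_k',\quad W_{k+1}'=W_k'W_k.
\]
If $W_k$ and $W_k'$ agree modulo one term of the lower central series, they commute modulo the next. So for large $k$ they agree in the group, which is the first assertion.

Write $a_J=a_J(\nu)$ and $b_i=a_{J_i}+a_{J_i^c}$. The linear move for $J_i$ sends $\ell z\pm\nu$ to $\ell(z\pm b_i)\mp\nu$. It uses the points $z\pm a_{J_i}$ and $z\pm a_{J_i^c}$. Consequently every point used by either word has the form
\[
n_1(b_1-b_3)+n_2(b_2-b_3)+a_J
\]
with integers $n_1,n_2\ge0$, and $n_1=n_2=0$ only in the first move of each word. If $n_1+n_2>0$, then $a_{J_3}$ or $a_{J_3^c}$ has a nonzero coefficient. Independence over $\mathbb Q$ now gives the second assertion.
\end{proof}

\begin{theorem}\label{sharp}
Let $m=2d$. For every nonempty open $U\subset B_*$, the media with a ghost in $U$ contain an open dense subset of $\M^\infty$. For all $\psi\in\M^\infty$ outside a meagre set, every such $U$ contains two disjoint nonempty finite sets with the same TDOA lists.
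\end{theorem}
\begin{proof}
Given a medium, choose $c\in U$ as above and apply Lemma \ref{base}. Fix $N\ge14$ and take $W,W'$ from Lemma \ref{words}. Let $\chi$ be supported in disjoint closed balls about $z_1$ and $z_2$ that contain no other point used by the linear moves. With $\Psi$ as in Lemma \ref{local}, put
\[
\psi_\varepsilon(x)=\psi(x)+\varepsilon^N\Psi((x-c)/\varepsilon).
\]
Then $\psi_\varepsilon\to\psi$ in $C^{N-1}$. The quadratic Taylor remainder of $T_j$ in the medium is $O(\varepsilon^{2N-12})=O(\varepsilon^{N+2})$. So Lemma \ref{local} gives, for bounded $z$,
\[
f^\varepsilon(c+\varepsilon z)=f(c+\varepsilon z)+\varepsilon^{N+1}g(z)+O(\varepsilon^{N+2}),\qquad g_j=e^{\psi(c)}(R_j-R_0)(\nabla)\chi.
\]
Here the superscript $\varepsilon$ refers to $\psi_\varepsilon$. Inverting $f_J^\varepsilon$, we find for bounded $\tau$ that
\[
\iota_J^\varepsilon(\varepsilon\tau)=\iota_J(\varepsilon\tau)+\varepsilon^{N+1}\bigl[H_J(a_J(\tau))+H_{J^c}(a_{J^c}(\tau))\bigr]+O(\varepsilon^{N+2}),
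\]
where $H_J=g-\ell\,\ell_J^{-1}g_J$.

Start both words at $\varepsilon\tau$, with $\tau$ in a small closed ball about $\nu$. Only the first move of $W$ meets the rescaled support of $\chi$. Therefore, uniformly on this ball,
\begin{equation}\label{limit}
\frac{W^\varepsilon(\varepsilon\tau)-W'^\varepsilon(\varepsilon\tau)}{\varepsilon^{N+1}}\longrightarrow M\bigl[H_{J_1}(a_{J_1}(\tau))+H_{J_1^c}(a_{J_1^c}(\tau))\bigr],
\end{equation}
where $M$ is the derivative at $0$ of the remaining moves of $W$. It is invertible.

We now choose $\chi$. The components of $H_{J_1}$ in $J_1$ vanish. Its other components are $S_i(\nabla)\chi$, $i\in J_1^c$. The $S_i$ are linearly independent forms of degree $m$, because $R_0,\dots,R_m$ are independent. Choose a basis $\xi^1,\dots,\xi^d$ of $\R^d$ with $\det(S_i(\xi^l))\ne0$, and let
\[
\chi(z)=\sum_{l=1}^d\bigl(\xi^l\cdot(z-z_1)\bigr)^{m+1}\quad\text{near }z_1.
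\]
There $S_i(\nabla)\chi=(m+1)!\sum_lS_i(\xi^l)\,\xi^l\cdot(z-z_1)$, and these $d$ functions form an invertible linear function of $z-z_1$. Make the corresponding choice near $z_2$. Since $\tau\mapsto(a_{J_1}(\tau),a_{J_1^c}(\tau))$ is invertible, the limit in (\ref{limit}) is an invertible linear function of $\tau-\nu$ on a sufficiently small ball.

For small fixed $\varepsilon$, the left side of (\ref{limit}) therefore has nonzero Brouwer degree on this ball. The degree is unchanged for all media close enough to $\psi_\varepsilon$. For each of them, the two words agree at some $t$. The first two points of $W$ remain distinct from all the others, so $\mu_W(t)-\mu_{W'}(t)\ne0$. By (\ref{tele}) this is a ghost, and it lies in $U$. As $N$ is arbitrary, the first statement follows.

For the second, intersect over a countable base of sets $U$, and require (\ref{expand}) as well. On the support $A$ of a ghost, every fibre of every $f_j$ has at least two points. Since $m=2d$, (\ref{expand}) forces exactly two, and their weights are opposite. The points of positive weight and those of negative weight then have the same lists.
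\end{proof}

\section{The stable result and a location algorithm}
Let $\Omega\subset B_*$ be compact, and suppose that the law (\ref{random}) satisfies
\begin{equation}\label{decay}
\lambda_k\ge c_0(1+|k|)^{-\beta}
\end{equation}
for some $c_0,\beta>0$. This allows any finite degree of smoothness and any amplitude. A set is \emph{$r$-separated} if its points are at mutual distance at least $r$.

\subsection{A quantitative bound on coincidences}
\begin{lemma}\label{robust}
For almost every medium there is $\kappa\ge1$ with the following property. Let $0<r\le1/2$, let $A\subset\Omega$ be $r$-separated, and let $F_1,\dots,F_m$ be forests on $A$. If $|f_j(x)-f_j(y)|\le r^\kappa$ for every edge $\{x,y\}$ of every $F_j$, then the forests have at most $(d+3)|A|$ edges in total.
\end{lemma}
\begin{proof}
Let $r$ be small and $0<\eta<r/4$. In this proof, $C$ denotes constants depending only on the array, $\M$, $\Omega$ and the law. Fix an $r/2$-separated tuple $x_1,\dots,x_n\in\Omega$, so that $n\le Cr^{-d}$. Fix forests with more than $(d+3)n$ edges in total. We first prove that
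\begin{equation}\label{small}
\mathbb P\bigl(\psi\in\M\text{ and all edge differences are at most }7\eta\bigr)\le r^{-Cn}\eta^{(d+1)n}.
\end{equation}

\emph{Choice of equations.} Remove $x_k$ from its component of $F_j$ whenever (F3) discards $j$ at $x_k$. This happens at most $2n$ times. Join what remains of each component to a root. More than $(d+1)n$ differences $f_j(x_k)-f_j(\text{root})$ result. Let $G(\psi)\in\R^E$ consist of $E=(d+1)n$ of them. On the event in (\ref{small}), its Euclidean norm is at most $\eta'=7n\sqrt E\,\eta$.

\emph{Independent perturbations.} Let $\zeta$ be a smooth cutoff supported in the unit ball and equal to $1$ near $0$. Let $\mathcal V$ be the span of the derivatives of order $m+1$ of the functions $\zeta\pi$, where $\pi$ is a form of degree $m$. Put $\rho=r^{d+1}$. Let $V$ be spanned by the functions $\Psi((x-x_k)/\rho)$ with $\Psi\in\mathcal V$ and $k\in[n]$. Then $\dim V\le Cn$, and $V$ does not depend on $\psi$.

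For any $\psi\in\M$, the forms $R_j$ with $j$ retained at $x_k$ are linearly independent. By (F3) and compactness they are uniformly so. Hence for each retained $j$ there is a form $\pi$ with bounded coefficients such that $R_i(\nabla)\pi=\delta_{ij}$ for all retained $i$. Apply Lemma \ref{local} with $\chi=\zeta\pi$, and divide by $\rho e^{\psi(x_k)}$. We obtain $v_{jk}\in V$ such that, for all retained pairs,
\[
D_\psi T_i(x_l)[v_{jk}]=\delta_{ij}\delta_{lk}+O(\rho).
\]
The error matrix has row sums $O(n\rho)=O(r)$, so the whole matrix has a bounded inverse in the maximum norm. Prescribe zero change for $T_0$ and for the roots. It follows that $DG(\psi)|_V$ has a right inverse of norm at most $r^{-C}$ into $C^6$, for every $\psi\in\M$.

\emph{Probability estimate.} Give $V$ the Cameron--Martin norm $\|v\|_H^2=\sum\hat v_k^2/\lambda_k^2$. By (\ref{random}), (\ref{decay}) and the finite dimension of $\mathcal V$,
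\[
C^{-1}\|v\|_{C^6}\le\|v\|_H\le r^{-C}\|v\|_{C^6}\qquad(v\in V).
\]
We may write $\psi=v+\psi^\perp$, where $v$ is a standard Gaussian vector in $(V,\|\cdot\|_H)$, independent of $\psi^\perp$. Its density is at most $1$. Fix $\psi^\perp$ and let $\mathcal D=\{v\in V:v+\psi^\perp\in\M\}$. This set is convex. For some $\Lambda=r^{-C}$, it has diameter at most $\Lambda$, and on it $\|D^2G\|\le\Lambda$ and all $E$ singular values of $DG$ are at least $\Lambda^{-1}$.

Cover $\mathcal D$ by at most $(5\Lambda^3)^{\dim V}$ balls of radius $(2\Lambda^2)^{-1}$ centred in $\mathcal D$. Slice each ball parallel to the orthogonal complement of $\ker DG$ at its centre. Two points of $\mathcal D$ in one slice satisfy
\[
|G(v)-G(v')|\ge\|v-v'\|_H/(2\Lambda).
\]
So the set $\{|G|\le\eta'\}$ has diameter at most $4\Lambda\eta'$ in each $E$-dimensional slice. By Fubini's theorem, its volume in $\mathcal D$ is at most $(5\Lambda^3)^{\dim V}(4\Lambda\eta')^E$. This proves (\ref{small}).

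\emph{Union bound.} Suppose that an $r$-separated set has too many edges with differences at most $\eta$. Round its points to a fixed $\eta$-net of $\Omega$ with at most $C\eta^{-d}$ elements. They stay $r/2$-separated, and the differences stay at most $7\eta$. There are at most $(n+1)^{mn}\le r^{-Cn}$ systems of forests. By (\ref{small}), the probability of a violation is at most $\sum_{n\ge1}(r^{-C}\eta)^n$. This is at most $r$ for $\eta=r^{\kappa_0}$ with $\kappa_0$ large.

The Borel--Cantelli lemma gives the property for all sufficiently small dyadic $r$. Since an $r$-separated set is also separated at every smaller scale, a larger exponent covers all $r\le1/2$.
\end{proof}

\subsection{The algorithm}
By (F4) and compactness, there are $C_1,r_1>0$ such that
\begin{equation}\label{inverse}
|x-y|\le C_1\max_{j\in J}|f_j(x)-f_j(y)|\qquad(x,y\in\Omega,\ |x-y|\le r_1,\ |J|\ge2d).
\end{equation}
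The input consists of the noisy lists $L_1,\dots,L_m$, a separation $\Delta\le1/2$, a noise bound $\sigma>0$, and a finite grid $\mathcal G\subset\Omega$ that comes within $\sigma$ of every point of $\Omega$. The sources need not lie on the grid. Put
\[
r=\min(\Delta^\kappa/100,\ r_1/10),\qquad \eta=r^\kappa/2.
\]
A point $y$ \emph{matches} an entry $l$ of $L_j$ if $|f_j(y)-l|\le\eta$. Repeat the following round until the lists are empty.
\begin{description}
\item[Step 1] Find the \emph{candidates}: the grid points that match an entry of every list.
\item[Step 2] Call an entry \emph{isolated} if no other entry of its list is within $20r$. Call it \emph{resolved} if, in addition, the candidates matching it form a set of diameter at most $2r$.
\item[Step 3] For each resolved entry choose a candidate $y$ matching it. Let $J(y)$ be the set of $j$ for which $y$ matches an isolated entry $l_j$ of $L_j$. Keep $y$ if $|J(y)|\ge2d$ and no point already kept in this round is within $4r$.
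\item[Step 4] For each kept $y$, output a grid point $\hat y$ within $2r$ of $y$ that minimizes $\max_{j\in J(y)}|f_j(\hat y)-l_j|$.
\item[Step 5] For each $j$, assign the new values $f_j(\hat y)$ to distinct entries of $L_j$ with least total absolute error. Delete these entries.
\end{description}

\begin{theorem}\label{stable}
Let $m\ge10d$ and assume (\ref{decay}). For almost every medium there is a constant $C$ with the following property. Let $0<\Delta\le1/2$, and let $X\subset\Omega$ be any $\Delta$-separated set, with $K=|X|$. Suppose that each TDOA is perturbed arbitrarily by at most $\sigma\le\Delta^C$. Then the algorithm stops after $O(\log 2K)$ rounds and outputs exactly one point $\hat x$ for each $x\in X$, with
\[
|\hat x-x|\le(2K)^C\sigma.
\]
The number of arithmetic operations and evaluations of the $f_j$ is polynomial in $K$ and $|\mathcal G|$, and one may take $|\mathcal G|=O(\sigma^{-d})$.
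\end{theorem}
\begin{proof}
Consider a round in which a set $X'$ of $n$ sources remains and each list has $n$ entries. Match each list to $X'$ by a bijection $x\mapsto l_j(x)$ of least total error. Put
\[
e(x)=\sum_j|l_j(x)-f_j(x)|,\qquad \mathcal E=\sum_{x\in X'}e(x).
\]
Assume for now that
\begin{equation}\label{inv}
\mathcal E+3\sigma\le\eta.
\end{equation}
For $x\in X'$ let $\bar x$ be a grid point within $\sigma$ of $x$. By (\ref{inv}), it matches every $l_j(x)$.

\emph{Every output is accurate.} Let $y$ be chosen for a resolved entry $l_i(x)$. Then $|y-\bar x|\le2r$. So any entry of $L_j$ matched by $y$ is within $6r+2\eta<20r$ of $l_j(x)$. If either of these two entries is isolated, they are the same entry. Since $y$ matches an entry of every list, $J(y)$ is exactly the set of $j$ for which $l_j(x)$ is isolated, and $l_j=l_j(x)$ for these $j$.

Two such points $y$ are within $4r$ if and only if they belong to the same source. Thus Step 3 keeps one point for each source that has a resolved entry and at least $2d$ isolated entries. In Step 4, $\bar x$ competes in the minimization, and $|\hat y-x|\le5r\le r_1$. By (\ref{inverse}),
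\begin{equation}\label{err}
|\hat y-x|\le C_1\bigl(3\sigma+2e(x)\bigr).
\end{equation}

\emph{A fixed fraction of the sources is found.} Put $d_*=d+3$. If $l_j(x)$ is not isolated, then another $x'\in X'$ has
\[
|f_j(x)-f_j(x')|\le20r+2\eta\le\Delta^\kappa.
\]
A spanning forest of these pairs has at least half as many edges as there are such $x$. By Lemma \ref{robust}, at most $2d_*n$ entries in all are not isolated.

Call a candidate \emph{far} if its distance from $X'$ is at least $r$. Let $Y$ be a maximal $r$-separated set of far candidates. For each $j$, join each $y\in Y$ to one source whose entry it matches. These edges form forests on the $r$-separated set $X'\cup Y$, with differences at most $2\eta=r^\kappa$. Lemma \ref{robust} gives $m|Y|\le d_*(n+|Y|)$, that is,
\[
|Y|\le\frac{d_*n}{m-d_*}.
\]

If a candidate within $r$ of $x'\in X'$ matches an isolated entry $l_j(x)$, then $|l_j(x)-l_j(x')|\le3r+2\eta$, and so $x'=x$. Hence an isolated entry that is not resolved is matched by a far candidate. It therefore lies within $3r+\eta$ of $f_j(y)$ for some $y\in Y$. Each pair $(j,y)$ accounts for at most one isolated entry. So at most $m|Y|$ isolated entries are not resolved.

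Suppose that a source has $a$ entries that are not isolated and $b$ isolated entries that are not resolved. If it is not found, then $a\ge m-2d+1$ or $a+b=m$. In both cases $a/(m-2d+1)+b/m\ge1$. Summing over sources, the fraction not found is at most
\[
\frac{2d_*}{m-2d+1}+\frac{d_*}{m-d_*}\le\frac{2d+6}{8d+1}+\frac{d+3}{9d-3}\le\frac{47}{51}.
\]

\emph{The error grows by a bounded factor in each round.} For two real lists of equal length, let $\mathsf W$ be their least total matching error. It equals the $L^1$ distance between their counting functions. Let $S$ be the set of sources found, $\hat S$ their estimates, and $L_j^-$ the deleted entries. Reading images as lists, the triangle inequality in $L^1$ gives
\[
\mathsf W\bigl(L_j\setminus L_j^-,f_j(X'\setminus S)\bigr)\le\mathsf W\bigl(L_j,f_j(X')\bigr)+\mathsf W\bigl(L_j^-,f_j(\hat S)\bigr)+\mathsf W\bigl(f_j(\hat S),f_j(S)\bigr).
\]
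The entries $l_j(x)$, $x\in S$, compete in Step 5. So the right side is at most $2\mathcal E+6\sum_{x\in S}|\hat x-x|$. By (\ref{err}), the next total error $\mathcal E'$ satisfies
\[
\mathcal E'+K\sigma\le C_2(\mathcal E+K\sigma),
\]
where $C_2$ depends only on $m$ and $C_1$.

Initially $\mathcal E\le mK\sigma$. There are at most $1+\log K/\log(51/47)$ rounds satisfying (\ref{inv}), so $\mathcal E+3\sigma\le(2K)^{C_3}\sigma$ before and after each of them. Both $K$ and $1/\eta$ are bounded by fixed powers of $1/\Delta$. For large $C$, the hypothesis $\sigma\le\Delta^C$ therefore gives (\ref{inv}) in every round, by induction. The accuracy follows from (\ref{err}). Each step is a search over the grid or an assignment problem, which gives the operation count.
\end{proof}

\section{Conclusion}
In a generic known medium, the number of receivers needed for multiple source location does not depend on the number of sources. It is exactly $2d+2$, which is six in the plane and eight in space. A larger fixed array gives stable and efficient recovery of all separated configurations.

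Several questions remain. The exactly homogeneous medium with direction-independent receivers may be exceptional, and we do not decide whether a fixed array suffices there. Theorem \ref{sharp} leaves open whether $2d+1$ receivers suffice in some special medium. The number $10d+1$ and the exponents in Theorem \ref{stable} are not optimized, and our estimates worsen as the medium approaches the homogeneous one. Practical constants would need a finer analysis.

\end{document}
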